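\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spd}{\operatorname{spd}}
\newcommand{\spn}{\operatorname{spn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\vskip0.1in\noindent\textbf{#1}\ }

\begin{document}

\begin{center}
{\Large\textbf{Euler numbers as upper bounds for joint cumulants, with extensions and applications}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip0.3in
\noindent\textbf{Abstract.}
We prove that the joint cumulant of $n\ge2$ real or complex random variables has modulus at most $E_{n-1}\prod\|X_i\|_{2n}$, where $\sec t+\tan t=\sum E_kt^k/k!$. The constant is best possible for every even $n$ and for $n=3$. This extends the inequalities of Popoviciu and Gr\"uss to all orders. With $L^n$ norms the best constant is $(1+O(1/n))E_{n-1}$, and for one real variable it is exactly $E_{n-1}$ for all sufficiently large even $n$. For one real variable in a given interval we find the exact range of every cumulant. The Bhatia--Davis inequality for positive unital linear maps is extended to all orders. Lower bounds follow for the spread of a Hermitian matrix and the span of a polynomial.

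\vskip0.2in
\noindent\textbf{AMS classification}\quad 60E15, 15A42, 47A63, 12D10

\section{Introduction}

The joint cumulant of real or complex random variables $X_1,\dots,X_n$ is
\begin{equation}
\kappa(X_1,\dots,X_n)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{J\in\mathcal P}\Ex\prod_{j\in J}X_j, \tag{1.1}
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$. For bounded variables it is the coefficient of $t_1\cdots t_n$ in $\log\Ex\exp\sum t_iX_i$. It is symmetric and multilinear, and for $n\ge2$ it does not change when constants are added to the variables. We write $\kappa_n(X)=\kappa(X,\dots,X)$. In terms of the central moments $\mu_r$,
\[
\kappa_2=\mu_2,\qquad \kappa_3=\mu_3,\qquad \kappa_4=\mu_4-3\mu_2^2 .
\]
The $L^p$ norm is denoted by $\|X\|_p$. A \emph{random sign} is a variable equal to $1$ or $-1$, each with probability $\frac12$.

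If $m\le X\le M$, then $\kappa_2\le(M-m)^2/4$ by Popoviciu's inequality \cite{Po}. Its version for two variables $m_i\le X_i\le M_i$ is due to Gr\"uss \cite{Gr},
\begin{equation}
|\kappa(X_1,X_2)|\le\frac{(M_1-m_1)(M_2-m_2)}{4}. \tag{1.2}
\end{equation}
Sharma, Kumar, Saini and Kapoor \cite{SKSK} treat the next two orders. They show that
\begin{equation}
|\mu_3|\le\frac{(M-m)^3}{6\sqrt3},\qquad \mu_4\le\frac{(M-m)^4}{12}, \tag{1.3}
\end{equation}
and use moment inequalities to estimate the spread $\spd(A)$ of a matrix and the span $\spn(f)$ of a polynomial. These are the diameters of the spectrum of $A$ and of the set of zeros of $f$.

There is also a noncommutative theory at order two. Bhatia and Davis \cite{BD} prove that
\begin{equation}
\|\Phi(A^2)-\Phi(A)^2\|\le\frac{\spd(A)^2}{4} \tag{1.4}
\end{equation}
for Hermitian $A$ and every positive unital linear map $\Phi$. See \cite{BS,PR} for arbitrary matrices and for the analogue of (1.2).

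Cumulants of every order share with the variance the property of adding over independent summands. Estimates for them are the starting point of many limit theorems; see \cite{SS}. One therefore wants the least constant $C_{n,p}$ such that
\begin{equation}
|\kappa(X_1,\dots,X_n)|\le C_{n,p}\prod_{i=1}^n\|X_i\|_p,\qquad n\le p\le\infty. \tag{1.5}
\end{equation}
The classical estimate is $|\kappa_n(X)|\le n^n\Ex|X-\Ex X|^n$; see \cite{DM}. The best general constants known to us are those of Zhang \cite{Zh}. They are of order $(n-1)!\rho^{-n}$, with $\rho=\log2$ for raw absolute moments and $\rho\approx1.146$ for central ones.

Some special cases point to $\rho=\pi/2$. For one variable with $|X|\le1$, it is well known that $\Ex e^{tX}\ne0$ for $|t|<\pi/2$, and Cauchy's estimate gives this exponential rate. Passing to joint cumulants by polarization, however, costs a factor $n^n/n!$. For the spins of a ferromagnetic Ising model in zero field, Camia, Jiang and Newman \cite{CJN} show that the moduli of the even joint cumulants increase with the couplings. They are therefore largest when all spins are aligned. The same aligned distribution arises from the GHZ state in the study of quantum connected correlations \cite{TGGG}.

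We show that at even orders the aligned spins are extremal among all distributions. The constants are the Euler numbers $1,1,1,2,5,16,61,272,\dots$, defined by $\sec t+\tan t=\sum_{k\ge0}E_kt^k/k!$. They satisfy, see \cite{St2},
\begin{equation}
2E_{k+1}=\sum_{j=0}^k\binom kjE_jE_{k-j}\qquad(k\ge1) \tag{1.6}
\end{equation}
and
\begin{equation}
E_{n-1}=2(n-1)!\Big(\frac2\pi\Big)^n\ell_n,\qquad \ell_n=\sum_{j\ge0}\frac{(-1)^{jn}}{(2j+1)^n}. \tag{1.7}
\end{equation}
Here $\ell_n\le\pi^2/8$ for $n\ge1$, $\ell_n\ge\pi^3/32$ for $n\ge2$, and $\ell_n\to1$.

Our main result (Theorem 2.2) gives $C_{n,p}\le E_{n-1}$ for $p\ge2n$, with equality when $n$ is even or $n=3$. It contains a Gr\"uss inequality of every order (Corollary 2.3). For all $p\ge n$ we obtain
\[
C_{n,p}=\big(2+O(1/n)\big)(n-1)!\,(2/\pi)^n
\]
(Theorem 2.4 and Corollary 2.5). For one real variable and $p=n$, the best constant is exactly $E_{n-1}$ for all sufficiently large even $n$ (Theorem 2.6). For one real variable in $[m,M]$, we determine the range of each cumulant (Theorem 2.7). Section 3 extends (1.4) to all orders, and Section 4 treats polynomials. We do not determine the exact value of $C_{n,p}$ for odd $n\ge5$, or for $n\le p<2n$.

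\section{Main results}

Let $F$ be a power series in $t_1,\dots,t_n$ and let $I\subseteq\{1,\dots,n\}$. We denote by $F_I$ the coefficient of $\prod_{i\in I}t_i$ in $F$. Thus
\[
(FG)_I=\sum_{J\subseteq I}F_JG_{I\setminus J}.
\]
We begin with an inequality for operators. The identity operator is written as $1$.

\head{Lemma 2.1.} Let $P$ be an orthogonal projection on a complex Hilbert space and let $Q=1-P$. Let $B_1,\dots,B_n$ be operators of norm at most one. For small $t_i$ put $B=\sum t_iB_i$ and
\[
S=(P+Qe^B)(Q+Pe^B)^{-1}.
\]
Then, for every $I$,
\begin{equation}
\|S_I\|\le E_{|I|}. \tag{2.1}
\end{equation}

\head{Proof.} Put $D=e^B-1$, $R=Q-P$ and
\[
T=D(1+PD)^{-1}=(1+DP)^{-1}D.
\]
Then $S=1+RT$ and $R$ is unitary. So it suffices to prove $\|T_I\|\le E_{|I|}$ for nonempty $I$. We have $(1+PD)^{-1}=1-PT$ and $(1+DP)^{-1}=1-TP$, and hence
\[
(1+D)(1-PT)=1+QT,\qquad (1-TP)(1+D)=1+TQ.
\]
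Let $\delta=\sum t_i\,\partial/\partial t_i$. Then $\delta D=B(1+D)=(1+D)B$ and $\delta T=(1-TP)(\delta D)(1-PT)$. This gives two expressions for the same derivative,
\begin{equation}
\delta T=(1-TP)B(1+QT)=(1+TQ)B(1-PT). \tag{2.2}
\end{equation}
Their average is
\begin{equation}
\delta T=B+\tfrac12(TRB+BRT)-\tfrac12T\widetilde BT, \tag{2.3}
\end{equation}
where $\widetilde B=PBQ+QBP=\frac12(B-RBR)$. The corresponding operators $\widetilde B_i$ have norm at most one.

Compare coefficients in (2.3). We have $T_\emptyset=0$ and $T_{\{i\}}=B_i$. For $|I|=k\ge2$,
\begin{equation}
T_I=\frac1{2k}\sum_{i\in I}\Big(T_{I\setminus\{i\}}RB_i+B_iRT_{I\setminus\{i\}}-\sum_{J,L}T_J\widetilde B_iT_L\Big), \tag{2.4}
\end{equation}
where $(J,L)$ runs over the ordered partitions of $I\setminus\{i\}$ into two nonempty sets. By induction and (1.6),
\[
\|T_I\|\le\frac12\sum_{j=0}^{k-1}\binom{k-1}jE_jE_{k-1-j}=E_k.\qquad\blacksquare
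\]

The passage from $e^B$ to $S$ is the classical one from a transfer matrix to a scattering matrix, and Riccati equations such as (2.2) are familiar there \cite{Re}. The averaging in (2.3) is adapted from the enumeration of permutations by descent sets. It is a form of the recursion for the noncommutative Andr\'e polynomials, that is, for the $cd$-index of the Boolean lattice \cite{FS,St1}.

We also use the multilinear Riesz--Thorin theorem \cite[Chapter XII, \S3]{Zy} in the following form. Let $\Lambda$ be an $n$-linear form on complex simple functions, and fix $C$. Then the points $(1/p_1,\dots,1/p_n)\in[0,1]^n$ for which $|\Lambda(X_1,\dots,X_n)|\le C\prod\|X_i\|_{p_i}$ always holds form a convex set.

\head{Theorem 2.2.} Let $n\ge2$, and let $X_i\in L^{p_i}$ be real or complex random variables, where $2\le p_i\le\infty$ and $\sum1/p_i\le\frac12$. Then
\begin{equation}
|\kappa(X_1,\dots,X_n)|\le E_{n-1}\prod_{i=1}^n\|X_i\|_{p_i}. \tag{2.5}
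\end{equation}
The constant is best possible when $n$ is even and when $n=3$.

\head{Proof.} Suppose first that $|X_i|\le1$ for all $i$. Apply Lemma 2.1 on $L^2$, with $Pf=\Ex f$ and with $B_i$ the multiplication by $X_i$. Put
\[
u=\frac1{\Ex e^B},\qquad W=ue^B,\qquad z_Y=\Ex[YW],
\]
where $Y$ is any bounded variable with mean zero. Let $\one$ be the constant function. The operator $Q+Pe^B$ maps $u\one$ to $\one$, and $Y-z_Y$ to $Y$. Therefore
\begin{equation}
S\one=u+W-1,\qquad SY=-z_Y+e^B(Y-z_Y). \tag{2.6}
\end{equation}
Now $z_Y$ is the derivative of $\log\Ex e^{sY+B}$ at $s=0$. Hence, for nonempty $I$,
\begin{equation}
\kappa\big(Y,(X_i)_{i\in I}\big)=(z_Y)_I=\Ex[Y\,S_I\one]. \tag{2.7}
\end{equation}
Take $Y=X_1-\Ex X_1$ and $I=\{2,\dots,n\}$. From (2.1), the Cauchy--Schwarz inequality and homogeneity, we get for all bounded variables
\begin{equation}
|\kappa(X_1,\dots,X_n)|\le E_{n-1}\|X_1-\Ex X_1\|_2\prod_{i=2}^n\|X_i\|_\infty. \tag{2.8}
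\end{equation}

Since $\|X_1-\Ex X_1\|_2\le\|X_1\|_2$, this proves (2.5) for the exponents $(2,\infty,\dots,\infty)$. By symmetry it holds for their permutations. Interpolation gives (2.5) for simple functions whenever $\sum1/p_i=\frac12$. Larger exponents follow because the norms increase with $p_i$. Finally, (1.1) is continuous on $\prod L^{p_i}$ by H\"older's inequality, so the restriction to simple functions can be dropped.

Let $\xi$ be a random sign. Then $\frac d{dt}\log\Ex e^{t\xi}=\tanh t$, so $|\kappa_n(\xi)|=E_{n-1}$ for even $n$. If $\xi'$ is an independent random sign, then $\kappa(\xi,\xi',\xi\xi')=1=E_2$. $\blacksquare$

\vskip0.1in
The case $n=2$ of the following corollary is the Gr\"uss inequality (1.2).

\head{Corollary 2.3.} Let $n\ge2$ and $m_i\le X_i\le M_i$, where $m_i<M_i$. Then
\begin{equation}
|\kappa(X_1,\dots,X_n)|\le\frac{E_{n-1}}{2^n}\prod_{i=1}^n(M_i-m_i). \tag{2.9}
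\end{equation}
For $n\ge4$, equality holds if and only if $n$ is even and there is a single random sign $\xi$ such that, almost surely,
\[
X_i=\frac{M_i+m_i}2\pm\frac{M_i-m_i}2\,\xi,\qquad i=1,\dots,n,
\]
with a fixed choice of $\pm$ for each $i$.

\head{Proof.} After translating and scaling, we may assume $[m_i,M_i]=[-1,1]$. Then (2.9) follows from (2.5), and the stated variables give equality for even $n$.

Suppose that equality holds and $n\ge4$. By (2.8) and symmetry every $X_i$ has variance one, so it is a random sign. Since $RX_1=X_1$, (2.7) shows that the cumulant equals $\Ex[X_1T_I\one]$ with $I=\{2,\dots,n\}$. Substitute (2.4) in this expression. Every term must attain its bound. In particular, for distinct $i,j\in I$ and $L=I\setminus\{i,j\}$,
\[
\big|\Ex[X_1X_j\,\widetilde B_iT_L\one]\big|=E_{n-3}.
\]
This is a case of equality in the Cauchy--Schwarz inequality. So $X_1X_j$ lies in the range of $\widetilde B_i$, which is spanned by $\one$ and $X_i$. As $X_1X_j$ takes only the values $\pm1$, it is either constant or equal to $\pm X_i$.

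Assume that some $X_1X_j$ is not constant, and choose distinct $i,l\in I\setminus\{j\}$. Then both $X_i$ and $X_l$ equal $X_1X_j$ up to sign. So $X_1X_i=\pm X_j$ is not constant, and it must equal $\pm X_l=\pm X_i$. This makes $X_1$ constant, a contradiction. Hence $X_j=\pm X_1$ for all $j$. Since the odd cumulants of a random sign vanish, $n$ is even. $\blacksquare$

\head{Remark.} The derivatives of $f(x)=\log\sum_{j=1}^Ne^{x_j}$ are joint cumulants for the probabilities $e^{x_j-f(x)}$. Thus
\[
|D^nf(x)[h_1,\dots,h_n]|\le E_{n-1}\prod\|h_i\|_\infty
\]
on $\mathbb R^N$. For even $n$ and every $N\ge2$ this constant is best possible.

\vskip0.1in
The cumulant is defined as soon as the moments of order $n$ exist. We now show that this weaker assumption costs only a factor $1+O(1/n)$.

\head{Theorem 2.4.} Let $n\ge3$, and let $X_i\in L^{p_i}$ be real or complex random variables, where $2\le p_i\le\infty$ and $\sum1/p_i\le1$. Then
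\begin{equation}
|\kappa(X_1,\dots,X_n)|\le\min\Big\{2,\,1+\frac5{n-1}\Big\}E_{n-1}\prod_{i=1}^n\|X_i\|_{p_i}. \tag{2.10}
\end{equation}

\head{Proof.} The extreme points of $\{x\in[0,\frac12]^n:\sum x_i=1\}$ are the permutations of $(\frac12,\frac12,0,\dots,0)$. By interpolation and density, as in Theorem 2.2, it suffices to treat bounded variables and the exponents $(2,2,\infty,\dots,\infty)$. Centering does not increase an $L^2$ norm. We may thus assume that the first two variables, which we call $Y$ and $Z$, have mean zero and $L^2$ norm one, and that $|X_i|\le1$ for $i\in I=\{3,\dots,n\}$.

Put $k=n-2$ and keep the notation of (2.6), with $B=\sum_{i\in I}t_iX_i$. The cumulant is $F_I$, where
\[
F=\Ex[YZW]-z_Yz_Z .
\]
Let $v=\Ex[Y\,SZ]$. By (2.6) we also have $F=uv$. Adding the two expressions,
\begin{equation}
2F=(uv-z_Yz_Z)+\Ex[YZW]. \tag{2.11}
\end{equation}
Again by (2.6), $\Ex[S\one]=u$, $\Ex[Y\,S\one]=z_Y$ and $\Ex[SZ]=-z_Z$. The functions $\one$ and $\overline Y$ are orthonormal. So Bessel's inequality and (2.1) give, for every $J\subseteq I$,
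\[
|u_J|^2+|(z_Y)_J|^2\le E_{|J|}^2,\qquad |v_J|^2+|(z_Z)_J|^2\le E_{|J|}^2 .
\]
By the Cauchy--Schwarz inequality in $\mathbb C^2$ and (1.6),
\[
|(uv-z_Yz_Z)_I|\le\sum_{J\subseteq I}E_{|J|}E_{k-|J|}=2E_{k+1}.
\]
Further, $\Ex|YZ|\le1$, and pointwise
\[
|W_I|=\Big|\sum_{J\subseteq I}u_J\prod_{i\in I\setminus J}X_i\Big|\le\sum_{j=0}^k\binom kjE_j .
\]
It follows from (2.11) that
\begin{equation}
|F_I|\le E_{k+1}+\frac12\sum_{j=0}^k\binom kjE_j. \tag{2.12}
\end{equation}
The last term is at most $E_{k+1}$ by (1.6). Also, (1.7) gives $E_j\le\frac\pi2j!(2/\pi)^j$ and $E_{k+1}\ge\frac\pi4(k+1)!(2/\pi)^k$. So the last term is at most
\[
\frac\pi4\,k!\Big(\frac2\pi\Big)^ke^{\pi/2}\le\frac{e^{\pi/2}}{k+1}E_{k+1}.
\]
Since $e^{\pi/2}<5$, the inequality (2.10) follows. $\blacksquare$

\head{Corollary 2.5.} For $n\ge3$ and $n\le p\le\infty$, the best constant in (1.5) satisfies
\begin{equation}
\Big(1-\frac3{2n}\Big)E_{n-1}\le C_{n,p}\le\Big(1+\frac5{n-1}\Big)E_{n-1}. \tag{2.13}
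\end{equation}
The same bounds hold for the best constant when $X_1=\dots=X_n$ is real.

\head{Proof.} Only the lower bound for odd $n$ remains. Let $\xi_s$ take the values $\pm1$ with probabilities $e^{\pm s}/(2\cosh s)$. Then $\frac d{dt}\log\Ex e^{t\xi_s}=\tanh(t+s)$. The partial fraction expansion of $\tanh$ gives, for all $n\ge2$,
\begin{equation}
\kappa_n(\xi_s)=(-1)^{n-1}(n-1)!\sum_{j\in\mathbb Z}\big(s+i\pi(j+\tfrac12)\big)^{-n}. \tag{2.14}
\end{equation}
For odd $n$ choose $s=\frac\pi2\tan\frac\pi{2n}$. The terms $j=0$ and $j=-1$ are then real and equal, so
\[
|\kappa_n(\xi_s)|\ge2(n-1)!\Big(\frac2\pi\Big)^n\Big(\cos^n\frac\pi{2n}-\sum_{j\ge1}\frac1{(2j+1)^n}\Big).
\]
The cosine term is at least $1-\pi^2/(8n)$. The sum is at most $3^{2-n}(\pi^2/8-1)\le1/(4n)$. Since $\ell_n\le1$ for odd $n$, the result follows from (1.7). $\blacksquare$

\vskip0.1in
For one real variable, the error term in (2.13) vanishes at large even orders. The proof uses compactness and gives no value for the threshold.

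\head{Theorem 2.6.} There is an $n_0$ such that, for every even $n\ge n_0$ and every real $X\in L^n$,
\begin{equation}
|\kappa_n(X)|\le E_{n-1}\,\Ex X^n. \tag{2.15}
\end{equation}
Equality holds exactly for the multiples of a random sign.

\head{Proof.} For even $n\ge4$, let $c_n$ be the supremum of $|\kappa_n(X)|$ subject to $\Ex X^n=1$. Then $c_n\ge E_{n-1}\ge2$. A maximizing sequence has a subsequence converging in law to some $X$, with convergence of all moments of order less than $n$. Let $\Ex X^n=1-\eta$. The $n$th moment enters (1.1) with coefficient one, so $c_n\le c_n(1-\eta)+\eta$. Hence $\eta=0$ and the supremum is attained.

Choose a maximizer $X_n$ for each $n$, and let $\varepsilon_n$ be the sign of $\kappa_n(X_n)$. It suffices to show that every infinite sequence of even integers contains an $n$ for which $X_n$ is a random sign. We may therefore pass to subsequences freely.

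\emph{The first variation.} Write $[t^k]$ for the coefficient of $t^k$, and put
\[
G_n(t)=\sum_{k=0}^n\frac{\Ex X_n^k}{k!}t^k,\qquad w_n(x)=n!\,[t^n]\frac{e^{tx}}{G_n(t)}.
\]
Mix the law of $X_n$ with a point mass of weight $\eta$ at $x$, and differentiate the nonnegative quantity $c_n\Ex X^n-\varepsilon_n\kappa_n(X)$ at $\eta=0$. We get
\begin{equation}
h_n(x):=c_n(x^n-1)-\varepsilon_nw_n(x)\ge0\qquad(x\in\mathbb R). \tag{2.16}
\end{equation}
Since $\Ex h_n(X_n)=0$, the variable $X_n$ takes its values among the zeros of $h_n$.

\emph{The limit law.} We have $\Ex|X_n|^k\le1$ for $k\le n$. Along a subsequence, $X_n$ converges in law to some $X$ with $|X|\le1$, and $G_n(t)\to\Ex e^{tX}$ locally uniformly in $\mathbb C$. For $|t|\le\pi/2$, the real part of $\Ex e^{tX}$ is positive unless $t=\pm i\pi/2$ and $|X|=1$. In that case $\Ex e^{tX}=\pm i\,\Ex X$.

Suppose that $X$ is not a random sign. Then $\Ex e^{tX}$ has no zeros in a closed disc of some radius $r>\pi/2$. Cauchy's estimate for $\log G_n$ gives $c_n=O(n!\,r^{-n})$, contrary to $c_n\ge E_{n-1}$. Hence $X$ is a random sign and $G_n\to\cosh$.

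\emph{The zeros of $h_n$.} For large $n$, $G_n$ has just two zeros $\rho_n,\overline\rho_n$ in $|t|\le4$. They are simple, $\rho_n\to i\pi/2$, and $|G_n'(\rho_n)|\to1$. The residue theorem gives, uniformly in $k$, large $n$ and $x\in\mathbb C$,
\begin{equation}
[t^k]\frac{e^{tx}}{G_n(t)}=-\sum_{\rho=\rho_n,\overline\rho_n}\frac{e^{\rho x}}{G_n'(\rho)\rho^{k+1}}+O\big(4^{-k}e^{4|x|}\big). \tag{2.17}
\end{equation}
Put $r_n=|\rho_n|$. The same argument applied to $G_n'/G_n$ gives $c_n=O((n-1)!\,r_n^{-n})$. Define
\[
N_n=2\,n!\,r_n^{-n-1},\qquad\gamma_n=c_n/N_n,\qquad g_n=\varepsilon_nw_n/N_n,
\]
so that $h_n(x)/N_n=\gamma_n(x^n-1)-g_n(x)$. Then $\gamma_n=O(1/n)$, and $\gamma_n^{1/n}\to1$ because $c_n\ge E_{n-1}$.

By (2.17), along a subsequence $g_n(x)\to\cos(\pi x/2+\theta)$ locally uniformly in $\mathbb C$, for some real $\theta$. By (2.16) this limit is nonpositive on $[-1,1]$, so it is $-\cos(\pi x/2)$. For large $n$ we now have the following.

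(i) On $|x|\le\frac12$, $h_n/N_n$ is uniformly close to $\cos(\pi x/2)$, and so is positive.

(ii) Taking $x=0$ in (2.17) gives $[t^k]\,(1/G_n)=O(r_n^{-k})$. Hence, for $|x|\ge\frac32$ and with constants independent of $n$,
\[
|g_n(x)|\le C\sum_{j=0}^n\frac{(r_n|x|)^j}{j!}\le C'\Big(\frac{2|x|}3\Big)^n<\gamma_n(x^n-1).
\]
So $h_n$ is positive there too.

(iii) On $[\frac12,\frac32]$ we have $g_n'\ge1$, and $g_n''$ is uniformly bounded. Thus $x^{n-1}/g_n'(x)$ is strictly increasing, and $h_n'$ has at most one zero in this interval. The same conclusion holds on $[-\frac32,-\frac12]$.

By (2.16), every real zero of $h_n$ is a zero of $h_n'$. Therefore $X_n$ takes just two values, with probabilities tending to $\frac12$.

\emph{Two-point laws.} Write $X_n=c+a\xi_s$, where $a>0$ and $s=s_n\to0$. Let $p$ and $q$ be the two probabilities. Since $2a\le|c+a|+|c-a|$ and $\Ex X_n^n=1$, H\"older's inequality gives
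\[
a^n\le2^{-n}\big(p^{-1/(n-1)}+q^{-1/(n-1)}\big)^{n-1}=\cosh s\,\cosh^{n-1}\frac s{n-1}\le e^{s^2}.
\]
Take moduli in (2.14), and discard $s$ in all terms except $j=0,-1$. Since $\ell_n\le\pi^2/8$, we obtain for $n\ge8$
\[
1\le\frac{c_n}{E_{n-1}}\le e^{s^2}\Big(1-\frac8{\pi^2}\Big(1-\Big(1+\frac{4s^2}{\pi^2}\Big)^{-4}\Big)\Big).
\]
The right side is a function of $s$ alone. It equals $1-(128/\pi^4-1)s^2+O(s^4)$, and $128>\pi^4$. So $s=0$ for large $n$. Then $c_n=a^nE_{n-1}$ with $a\le1$, which forces $a=1$. Finally $\Ex X_n^n=1$ gives $c=0$, and $X_n$ is a random sign. $\blacksquare$

\vskip0.1in
For one real variable in an interval, we can give the exact bounds on both sides and at every order. Let $b_n(p)$ be the $n$th cumulant of a variable equal to $1$ with probability $p$ and to $0$ otherwise. Then
\[
b_1(p)=p,\qquad b_{n+1}(p)=p(1-p)b_n'(p).
\]
Let $\alpha_n$ and $\beta_n$ be the minimum and the maximum of $b_n$ on $[0,1]$.

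\head{Theorem 2.7.} Let $m\le X\le M$. There is a probability measure $\nu$ on $[0,1]$ such that, simultaneously for all $n\ge2$,
\begin{equation}
\kappa_n(X)=(M-m)^n\int_{[0,1]} b_n(p)\,d\nu(p). \tag{2.18}
\end{equation}
In particular,
\begin{equation}
\alpha_n(M-m)^n\le\kappa_n(X)\le\beta_n(M-m)^n. \tag{2.19}
\end{equation}
Every value in this range is attained by a variable with values in $\{m,M\}$.

\head{Proof.} We may take $[m,M]=[0,1]$. For $z=re^{i\theta}$ with $r>0$ and $|\theta|<\pi$, the values of $z^X$ lie in a sector of angle $|\theta|$, so $\Ex z^X\ne0$. Thus
\[
g(z)=\frac{\Ex[Xz^X]}{\Ex z^X}
\]
is holomorphic on $\mathbb C\setminus(-\infty,0]$, and $0\le g\le1$ on $(0,\infty)$. Let $X'$ be an independent copy of $X$. For $0<\theta<\pi$,
\[
2|\Ex z^X|^2\operatorname{Im}g(z)=\Ex\big[r^{X+X'}(X-X')\sin(\theta(X-X'))\big]\ge0 .
\]
A holomorphic function on $\mathbb C\setminus(-\infty,0]$ that is nonnegative on $(0,\infty)$ and has nonnegative imaginary part in the upper half-plane has the form
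\[
g(z)=a+bz+\int_{(0,\infty)}\frac z{z+s}\,d\tau(s),
\]
with $a,b\ge0$ and a positive measure $\tau$; see \cite[Theorem 6.2]{SSV}. Letting $z\to+\infty$, we find $b=0$ and $a+\tau((0,\infty))\le1$.

Transfer $\tau$ to $(0,1)$ by $p=1/(1+s)$. Put the mass $a$ at $p=1$ and the remaining mass at $p=0$. This defines a probability measure $\nu$ with
\[
\frac d{dt}\log\Ex e^{tX}=g(e^t)=\int_{[0,1]}\frac{pe^t}{1-p+pe^t}\,d\nu(p).
\]
The integrand is holomorphic and uniformly bounded for $t$ near zero. Differentiating $n-1$ times at $t=0$ gives (2.18). The remaining statements follow from the definition of $b_n$. $\blacksquare$

\vskip0.1in
For $n=2$ and $n=3$, (2.19) gives Popoviciu's inequality and the first inequality in (1.3). For $n=4$ we have $b_4=v(1-6v)$ with $v=p(1-p)$, and so
\begin{equation}
-\frac{(M-m)^4}8\le\mu_4-3\mu_2^2\le\frac{(M-m)^4}{24}. \tag{2.20}
\end{equation}
As $\nu$ does not depend on $n$, any linear inequality among $\kappa_2,\dots,\kappa_n$ that holds for the laws on $\{m,M\}$ holds for all laws on $[m,M]$.

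\section{Bounds for positive linear maps and the spread of a matrix}

Let $\mathbb M(N)$ be the algebra of $N\times N$ complex matrices, with the operator norm. Put $\Delta(A)=\min_{c\in\mathbb C}\|A-c1\|$. For Hermitian $A$ this is $\spd(A)/2$.

Let $\Phi:\mathbb M(N)\to\mathbb M(k)$ be a unital linear map and let $n\ge2$. Define $\kappa^\Phi(A_1,\dots,A_n)$ as the coefficient of $t_2\cdots t_n$ in
\begin{equation}
\Phi(A_1e^B)\,\Phi(e^B)^{-1},\qquad B=t_2A_2+\dots+t_nA_n. \tag{3.1}
\end{equation}
For a positive unital functional and commuting normal matrices, this is the joint cumulant (1.1). In general,
\begin{align*}
\kappa^\Phi(A_1,A_2)&=\Phi(A_1A_2)-\Phi(A_1)\Phi(A_2),\\
\kappa^\Phi(A,A,A)&=\Phi(A^3)-2\Phi(A^2)\Phi(A)-\Phi(A)\Phi(A^2)+2\Phi(A)^3 .
\end{align*}
Lemma 2.1 requires neither commutativity nor a projection of rank one. It therefore yields the following theorem, whose case $n=2$ is the operator Gr\"uss inequality; see \cite{BD,PR}.

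\head{Theorem 3.1.} Let $\Phi$ be unital and completely positive, let $n\ge2$, and let $A_1,\dots,A_n\in\mathbb M(N)$. Then
\begin{equation}
\|\kappa^\Phi(A_1,\dots,A_n)\|\le E_{n-1}\prod_{i=1}^n\Delta(A_i). \tag{3.2}
\end{equation}
If the $A_i$ are commuting normal matrices, it is enough that $\Phi$ be unital and positive. In particular, for Hermitian $A$ and every positive unital $\Phi$,
\begin{equation}
\|\kappa^\Phi(A,\dots,A)\|\le\frac{E_{n-1}}{2^n}\spd(A)^n. \tag{3.3}
\end{equation}
The constants are best possible for even $n$.

\head{Proof.} Adding a scalar to one of $A_2,\dots,A_n$ leaves (3.1) unchanged. Adding a scalar to $A_1$ changes only its constant term. We may thus assume $\|A_i\|=\Delta(A_i)$ and, by homogeneity, $\|A_i\|=1$.

By Stinespring's theorem \cite{Sti}, $\Phi(A)=V^*\psi(A)V$ for an isometry $V$ and a unital $*$-representation $\psi$. Apply Lemma 2.1 with $P=VV^*$ and the operators $\psi(A_i)$, $i\ge2$. We have
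\[
\big(Q+Pe^{\psi(B)}\big)V\Phi(e^B)^{-1}=V,
\]
and hence $QSV=Qe^{\psi(B)}V\Phi(e^B)^{-1}$. Inserting $P+Q$ after $\psi(A_1)$, we get
\[
\Phi(A_1e^B)\Phi(e^B)^{-1}=\Phi(A_1)+V^*\psi(A_1)QSV .
\]
The inequality (3.2) now follows from (2.1).

Commuting normal matrices generate a commutative $C^*$-algebra, on which every positive map is completely positive \cite{Sti}. So the same proof applies to them. For even $n$, equality holds when $\Phi=\frac12\tr$ on $\mathbb M(2)$ and every $A_i$ is $\operatorname{diag}(1,-1)$. $\blacksquare$

\vskip0.1in
For functionals, Theorem 2.7 gives the exact constants at odd orders as well. It also applies to the function $\log\tr e^{H+tA}$, where $H$ need not commute with $A$.

\head{Theorem 3.2.} Let $A$ and $H$ be Hermitian, and let $\varphi$ be a positive unital linear functional. Let $f(t)$ be either $\log\varphi(e^{tA})$ or $\log\tr e^{H+tA}$. Then, for real $t$ and $n\ge2$,
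\begin{equation}
\alpha_n\spd(A)^n\le f^{(n)}(t)\le\beta_n\spd(A)^n. \tag{3.4}
\end{equation}
Both constants are best possible.

\head{Proof.} In both cases $e^{f(t)}=\int e^{tx}d\mu(x)$ for a positive measure $\mu$ supported in $[\lambda_{\min}(A),\lambda_{\max}(A)]$. In the first case this is the spectral theorem. In the second it is Stahl's theorem \cite{Sta}. So $f^{(n)}(t)$ is the $n$th cumulant of the probability measure $e^{tx-f(t)}d\mu(x)$, and (2.19) applies. Diagonal $2\times2$ matrices produce every two-point law with positive probabilities, so the constants cannot be improved. $\blacksquare$

\vskip0.1in
For instance, take $\varphi=\frac1N\tr$, $n=4$ and $t=0$, and put $C=A-\varphi(A)1$. Then
\begin{equation}
\spd(A)^4\ge\frac{24}{N^2}\big(N\tr C^4-3(\tr C^2)^2\big). \tag{3.5}
\end{equation}
This improves the bound $\spd(A)^4\ge\frac{12}N\tr C^4$ of \cite{SKSK} exactly when the kurtosis of the eigenvalues exceeds $6$.

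\head{Example.} Let $A$ be the $12\times12$ matrix with all entries equal to one, so that $\spd(A)=12$. Here $\tr C^2=132$ and $\tr C^4=14652$. The fourth moment bound gives $\spd(A)\ge11.002$, while (3.5) gives $\spd(A)\ge11.979$.

\section{Bounds for the span of a complex polynomial}

Since Theorem 2.2 holds for complex variables, it gives estimates for the span that do not require the zeros to be real. After a translation, a monic polynomial has the form
\begin{equation}
f(x)=x^N+a_2x^{N-2}+a_3x^{N-3}+\dots+a_N. \tag{4.1}
\end{equation}
Let $\kappa_n(f)$ be the $n$th cumulant of the uniform distribution on its zeros, counted with multiplicity. By Newton's identities it is a polynomial in $a_2,\dots,a_n$, where $a_j=0$ for $j>N$. The first cases are
\[
\kappa_2(f)=-\frac{2a_2}N,\qquad\kappa_3(f)=-\frac{3a_3}N,\qquad\kappa_4(f)=\frac{2(N-6)a_2^2-4Na_4}{N^2}.
\]

\head{Theorem 4.1.} Let $n\ge2$. If a closed disc of radius $r$ contains the zeros of (4.1), then
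\begin{equation}
r^n\ge\frac{|\kappa_n(f)|}{E_{n-1}}. \tag{4.2}
\end{equation}
Consequently,
\begin{equation}
\spn(f)\ge\sqrt3\,\Big(\frac{|\kappa_n(f)|}{E_{n-1}}\Big)^{1/n}. \tag{4.3}
\end{equation}
If the zeros are real, then $\alpha_n\spn(f)^n\le\kappa_n(f)\le\beta_n\spn(f)^n$.

\head{Proof.} Let $X$ be a uniformly chosen zero and let $c$ be the centre of the disc. Applying (2.5) to $X-c$ gives (4.2). By Jung's theorem, a plane set of diameter $d$ lies in a closed disc of radius $d/\sqrt3$. This gives (4.3). The last statement is (2.19). $\blacksquare$

\head{Example.} For $f(x)=(x^2-1)^k$, equality holds in (4.2) with $r=1$ for every even $n$. For $f(x)=(x^3-1)^k$ we have $\kappa_2(f)=\kappa_4(f)=0$ and $\kappa_3(f)=1$. In this case (4.3) with $n=3$ gives the exact span $\sqrt3$.

\begin{thebibliography}{99}

\bibitem{BD} R. Bhatia and C. Davis, A better bound on the variance, \emph{Amer. Math. Monthly} 107 (2000), 353--357.

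\bibitem{BS} R. Bhatia and R. Sharma, Some inequalities for positive linear maps, \emph{Linear Algebra Appl.} 436 (2012), 1562--1571.

\bibitem{CJN} F. Camia, J. Jiang and C. M. Newman, Monotonicity of Ursell functions in the Ising model, \emph{Comm. Math. Phys.} 401 (2023), 2459--2482.

\bibitem{DM} A. A. Dubkov and A. N. Malakhov, Properties and interdependence of the cumulants of a random variable, \emph{Radiophys. Quantum Electron.} 19 (1976), 833--839.

\bibitem{FS} D. Foata and M.-P. Sch\"utzenberger, Nombres d'Euler et permutations alternantes, in \emph{A Survey of Combinatorial Theory}, North-Holland, 1973, 173--187.

\bibitem{Gr} G. Gr\"uss, \"Uber das Maximum des absoluten Betrages von $\frac1{b-a}\int_a^bf(x)g(x)\,dx-\frac1{(b-a)^2}\int_a^bf(x)\,dx\int_a^bg(x)\,dx$, \emph{Math. Z.} 39 (1935), 215--226.

\bibitem{PR} I. Peri\'c and R. Raji\'c, Gr\"uss inequality for completely bounded maps, \emph{Linear Algebra Appl.} 390 (2004), 287--292.

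\bibitem{Po} T. Popoviciu, Sur les \'equations alg\'ebriques ayant toutes leurs racines r\'eelles, \emph{Mathematica (Cluj)} 9 (1935), 129--145.

\bibitem{Re} R. Redheffer, On the relation of transmission-line theory to scattering and transfer, \emph{J. Math. and Phys.} 41 (1962), 1--41.

\bibitem{SS} L. Saulis and V. A. Statulevi\v{c}ius, \emph{Limit Theorems for Large Deviations}, Kluwer, 1991.

\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v{c}ek, \emph{Bernstein Functions: Theory and Applications}, 2nd ed., de Gruyter, 2012.

\bibitem{SKSK} R. Sharma, R. Kumar, R. Saini and G. Kapoor, Complementary upper bounds for fourth central moment with extensions and applications, arXiv preprint, March 2015.

\bibitem{Sta} H. R. Stahl, Proof of the BMV conjecture, \emph{Acta Math.} 211 (2013), 255--290.

\bibitem{St1} R. P. Stanley, Flag $f$-vectors and the $cd$-index, \emph{Math. Z.} 216 (1994), 483--499.

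\bibitem{St2} R. P. Stanley, A survey of alternating permutations, \emph{Contemp. Math.} 531 (2010), 165--196.

\bibitem{Sti} W. F. Stinespring, Positive functions on $C^*$-algebras, \emph{Proc. Amer. Math. Soc.} 6 (1955), 211--216.

\bibitem{TGGG} M. C. Tran, J. R. Garrison, Z.-X. Gong and A. V. Gorshkov, Lieb--Robinson bounds on $n$-partite connected correlation functions, \emph{Phys. Rev. A} 96 (2017), 052334.

\bibitem{Zh} J. Zhang, Explicit universal bounds for cumulants via moments, arXiv preprint, 2025.

\bibitem{Zy} A. Zygmund, \emph{Trigonometric Series}, Vol. II, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
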